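# Quickest Causal Change Point Detection under an Intervention Budget: From $\log\gamma$ to $\log^*\gamma$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online change detection in linear Gaussian causal models when the observer chooses both the targets and the values of interventions, subject to an average cost budget. For prescribed values and one changed edge, Xu and Zhang (2025) showed that the optimal worst-case delay at average run length $\gamma$ is asymptotic to $\log\gamma/I$, where $I$ is a Kullback–Leibler divergence. We extend this theorem to arbitrary detectable changes of the model, simultaneous interventions and general costs. Under a mild growth condition, the optimal delay is asymptotic to the number of iterations that an explicit scalar map needs to reach $\log\gamma$. One method attains it without knowing the change, at vanishing pre-change cost. For polynomial costs and any change of the edges, the optimal delay is $\log^*\gamma+O(1)$, where $\log^*$ is the iterated logarithm. For quadratic cost, a delay asymptotic to $\log^*\gamma$ needs asymptotically no more post-change cost than the optimal fixed-value methods.

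## 1 Introduction

In sequential change point detection, the law of a stream $X^1,X^2,\ldots\in\mathbb R^p$ changes at an unknown time $\tau$. The goal is to raise an alarm soon after $\tau$, while keeping the average run length (ARL) without a change above a level $\gamma$. If the stream comes from a causal model, the observer can also intervene. Setting a node to a large value magnifies changes in the edges downstream of it and hides changes in the edges into it.

Xu and Zhang (2025) introduced this problem for linear Gaussian models. They fix one intervention value $c_i$ per node in advance. They assume that a single edge $j\to k$ changes, by an amount $\Delta$ in a known range. Their main result (Theorems 1–3 there) is that the optimal worst-case delay is asymptotic to

$$\frac{\log\gamma}{I},\qquad I=\frac{\Delta^2c_j^2}{2\sigma_k^2},\tag{1}$$

where $\sigma_k^2$ is the noise variance of node $k$, and that their methods Multi-AI and Max-AI attain it. Larger values shorten the delay but cost more. They leave this trade-off open (their Section 6.4), together with budgets and simultaneous interventions (their Section 9).

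We determine the trade-off under a bound on the pre-change cost per unit time. The idea is as follows. Without a change, a log-likelihood ratio reaches level $z$ with probability at most $e^{-z}$. At that level the observer can therefore afford an intervention of cost about $e^z$. If $F(z)$ is the largest Kullback–Leibler (KL) divergence that this amount buys, the evidence after a change should grow like the orbit of

$$z\mapsto z+F(z).$$

Let $N_F(b)$ be the number of iterations that take this map from $0$ to $b$ or above. Our contributions are the following.

- **A general optimal delay.** For every positive budget and every detectable change with a regular profile $F$, the optimal delay is asymptotic to $N_F(\log\gamma)$. One method attains it with a pre-change cost rate tending to zero. Any number of edges, means and covariances may change, by unknown amounts. Formula (1) is the case of constant $F$ (Theorems 1 and 2).
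- **Sublogarithmic rates up to a constant.** If the value $u$ costs $|u|^\alpha$, the optimal delay for any change of the edges is $\log^*\gamma+O(1)$. Steeper costs give $\log\log\log\gamma$, $\log\log\gamma$ and fractional powers of $\log\gamma$, with exact leading constants (Theorem 3 and Corollary 1).
- **No extra cost after the change.** For quadratic cost, a delay of $(1+o(1))\log^*\gamma$ is attainable with asymptotically no more post-change cost than any fixed-value method that attains (1) (Theorem 4).

Section 2 reviews related work and Section 3 formulates the problem. Section 4 relates cost to information. Section 5 gives two detection methods, and Section 6 states their guarantees. Section 7 concludes. All proofs are in the appendices.

## 2 Literature Review

**Online change point detection.** We use the delay criterion of Lorden (1971). Lower bounds of the form $\log\gamma/I$ hold in great generality (Lai, 1998). Our first statistic modifies the Shiryaev–Roberts statistic with nonanticipating estimates (Lorden and Pollak, 2005). It holds back part of its stake, as is usual in testing by betting (Waudby-Smith and Ramdas, 2024). Our lower bound averages over change points with the weights of the stationary delay (see Pollak and Tartakovsky, 2009).

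**Change detection with controlled sensing.** Choosing the experiment that is most informative under the current estimate goes back to Chernoff (1959). For change detection it was developed by Gopalan et al. (2021) and Veeravalli et al. (2024). Xu and Zhang (2025), the closest work, brought it to causal models, and we use their centralization of the data. Huang et al. (2026) and Liu et al. (2026) choose actions optimistically. The delays in these papers are of order $\log\gamma$.

**Change detection with costs.** Banerjee and Veeravalli (2013) limit the fraction of pre-change observations. Naha et al. (2022) switch on a probing signal only when a change looks likely. Lubenia and Banerjee (2025) consider finitely many experiments of known quality, and show that usage constraints add only a constant to the delay $\log\gamma/I$ of the best one. Lubenia and Banerjee (2026) give a robust version. In our problem the best experiment is unknown, and there may be no most informative one.

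**Rare use of large resources.** Assaf and Ritov (1989) and Assaf et al. (1993) study dynamic sampling, in which a whole sequential test can be run in negligible time. Bounded delay is then possible. Here each adaptive decision takes one time step, and the cost of a step may be nonlinear in its information. In feedback coding, Schalkwijk and Kailath (1966) use rare signals of large amplitude under an average power constraint. Gallager and Nakiboğlu (2010) show that the best error probability is the reciprocal of a tower of exponentials. Our second method adapts their escalation of amplitudes to an unknown change at an unknown time.

## 3 Problem Formulation

### 3.1 Notation

Let $[p]=\{1,\ldots,p\}$ with $p\ge2$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The KL divergence is $D(\cdot\|\cdot)$, and $\phi$ is the standard normal density of the relevant dimension. The number of times $\log$ must be applied to $x$ to reach a value at most $1$ is $\log^*x$.

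Constants $C$ may change from line to line. They may depend on the pre- and post-change models, the available interventions, the budget and an accuracy $\varepsilon$. They never depend on $\gamma$, on $\tau$, or on the tuning parameters $q,w,\bar r$ below.

### 3.2 Linear Causal Model and Change Point

Before the change,

$$X^t=AX^t+U^t,\qquad U^t\sim N(\mu,\Sigma),$$

with $U^t$ independent over time. Here $A$ is the weight matrix of a directed acyclic graph, $\Sigma$ is positive definite, and $(A,\mu,\Sigma)$ is known. From time $\tau$ on, this triple is replaced by an unknown triple $\theta=(\tilde A,\tilde\mu,\tilde\Sigma)$ of the same kind. The two graphs need not share a topological order, and the noise coordinates may be correlated.

### 3.3 Interventions and Costs

An intervention $a=(S,u)$, with $S\subsetneq[p]$ and $u\in\mathbb R^S$, replaces the equations of the nodes in $S$ by $X_S=u$. Passive observation is $a=\emptyset$. The observer has a menu $\mathcal A$ of interventions and a cost $g:\mathcal A\to[0,\infty)$, with $\emptyset\in\mathcal A$ and $g(\emptyset)=0$.

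Put $\mathcal A(r)=\{a\in\mathcal A:g(a)\le r\}$. For a target set $S$ of the menu, let $\mathcal U_S$ and $\mathcal U_S(r)$ be its values in $\mathcal A$ and in $\mathcal A(r)$.

**Assumption 1.** Each $\mathcal U_S(r)$ is compact. If an affine function $\psi$ is not constant on $\mathcal U_S$, then

$$\max_{u\in\mathcal U_S(r)}|u|=O\Big(1+\max_{u\in\mathcal U_S(r)}|\psi(u)|\Big)\qquad(r\to\infty).$$

The second condition is automatic if $S$ is a single node or $\mathcal U_S$ is bounded. It also holds if $\mathcal U_S=\mathbb R^S$ and the cost is a nondecreasing function of a norm of $u$.

### 3.4 Detection Methods

Let $\mathcal F_t$ contain the observations and any independent randomization up to time $t$. A detection method $(\pi,T)$ consists of a policy $\pi$, which chooses an $\mathcal F_{t-1}$-measurable $a_t\in\mathcal A$, and a stopping time $T\ge1$. Its worst-case delay and its pre-change cost rate are

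$$\mathcal J_\theta=\sup_\tau\operatorname{ess\,sup}\mathbb E^\theta_\tau\big[(T-\tau+1)^+\mid\mathcal F_{\tau-1}\big],\qquad
\mathcal K=\limsup_{n\to\infty}\frac{\mathbb E_\infty\sum_{t\le T\wedge n}g(a_t)}{\mathbb E_\infty[T\wedge n]}.$$

If $\mathbb E_\infty T<\infty$, then $\mathcal K$ is the long-run cost per step when the method restarts after each false alarm. For $\gamma>1$ and a fixed budget $\beta\in(0,\infty)$, define

$$\mathcal C_{\gamma,\beta}=\{(\pi,T):\mathbb E_\infty T\ge\gamma,\ \mathcal K\le\beta\},\qquad
\mathcal J^*_\theta(\gamma,\beta)=\inf_{\mathcal C_{\gamma,\beta}}\mathcal J_\theta .$$

## 4 Intervention Policy Design

### 4.1 Centralization and Pilot Interventions

For each target set $S$, choose affinely independent values $u_{S,0},\ldots,u_{S,k_S}\in\mathcal U_S$ with the same affine hull as $\mathcal U_S$. We call the corresponding interventions *pilots*, and write $M$ for their total number. The unit of cost is chosen so that every pilot costs at most $1$. Each $a=(S,u)$ has unique coordinates $x(a)\in\mathbb R^{k_S}$ with

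$$u=u_{S,0}+\sum_i x_i(a)(u_{S,i}-u_{S,0}).$$

With $K=[p]\setminus S$, the centralized observation is

$$Y=\Sigma_{KK}^{-1/2}\big((\mathbf I-A)X-\mu\big)_K .$$

Our main example is the *free-value menu*. Its target sets include all single nodes and possibly larger sets, and all values $u\in\mathbb R^S$ are allowed. For $S\ne\emptyset$ the cost is a continuous, nondecreasing, unbounded function $g(|u|)$ with $g(1)\le1$. Its pilots are $0$ and the unit vectors, so $x(a)=u$.

**Proposition 1.** Given $a=(S,u)$, the vector $Y$ determines $X$. Before the change, $Y\sim N(0,\mathbf I)$. After it, $Y$ has the density $f_a$ of $N(m(a),V_S)$, where $m(a)=m_S+G_Sx(a)$ and $V_S$ is positive definite. Hence

$$I(a):=D(f_a\|\phi)=\tfrac12|m(a)|^2+D\big(N(0,V_S)\,\|\,N(0,\mathbf I)\big).\tag{2}$$

For a free-value menu, $\rho:=\max_S\|G_S\|^2/2$ is positive whenever $\tilde A\ne A$. If $\Sigma=\operatorname{diag}(\sigma_i^2)$ and only the edge $j\to k$ changes, by $\Delta$, then $|G_{\{i\}}|=|\Delta B_{j,i}|/\sigma_k$, where $B=(\mathbf I-A)^{-1}$.

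*Proof.* See Appendix A.

When values are free, the best single node for a large intervention is thus the one with the largest absolute total effect on $j$. It need not be $j$ itself.

**Assumption 2.** The change is detectable: $I(a)>0$ for some $a\in\mathcal A$.

Both assumptions are in force from now on.

### 4.2 Information Profile and Climbing Time

**Definition 1.** The *information profile* of $\theta$ is

$$F(z)=\max\{I(a):a\in\mathcal A(e^{\max(z,0)})\},\qquad z\in\mathbb R .$$

The *climbing time* $N_F(z,b)$ is the least $n\ge0$ such that $n$ iterations of $y\mapsto y+F(y)$ take $z$ to $b$ or above. We put $N_F(b)=N_F(0,b)$. The profile is *regular* if

$$\lim_{\varepsilon\downarrow0}\ \limsup_{b\to\infty}\ \frac{N_{(1-\varepsilon)F}(b)}{N_{(1+\varepsilon)F}(b)}=1 .$$

The profile is finite and nondecreasing. Moreover $f_0:=F(0)>0$. Indeed, if $I$ vanished on all pilots, then $m_S=0$, $G_S=0$ and $V_S=\mathbf I$ for all $S$, contrary to Assumption 2.

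The climbing time is nonincreasing in $z$ and in $F$, and it tends to infinity with $b$. Each iteration gains at least $F(0)$, so

$$N_F(z-y,b)\le N_F(z,b)+\lceil y/F(0)\rceil\qquad(y\ge0).\tag{3}$$

In particular, profiles that agree for large $z$ have climbing times within $O(1)$ of each other.

Call a positive function $h$ *superlinear* if $h(z)/z^\kappa$ is nondecreasing on $[\zeta_0,\infty)$ for some $\kappa>1$ and $\zeta_0\ge1$. Increase $\zeta_0$ so that $h(\zeta_0)\ge2\zeta_0$, and put

$$\zeta_{n+1}=h(\zeta_n),\qquad h^*(b)=\min\{n:\zeta_n\ge b\}.$$

Then $\zeta_n\ge2^n$. Below, $F\asymp h$ means that $F/h$ is bounded away from $0$ and $\infty$ for large $z$.

**Proposition 2.** Fix $c>0$ and let $b\to\infty$.

(a) If $F(z)/z\to0$, then $N_{cF}(b)\sim\int_0^b dz/(cF(z))$.

(b) If $F(z)/z\to s\in(0,\infty)$, then $N_{cF}(b)\sim\log b/\log(1+cs)$.

(c) If $F\asymp h$ and $h(z)/z$ eventually increases to infinity, then $N_{cF}(b)\sim N_F(b)$.

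(d) If $F\asymp h$ and $h$ is superlinear, then $N_{cF}(b)=h^*(b)+O(1)$.

In each case $F$ is regular. For every profile, $N_{cF}\le2N_{2cF}$.

*Proof.* See Appendix B.

For a free-value menu, put $h(z)=\max\{v^2:v\ge0,\ g(v)\le e^z\}$. If $\tilde A\ne A$, then (2), with a suitable sign of $u$, gives

$$F(z)\ge\rho h(z)\quad(z\ge0),\qquad F(z)\sim\rho h(z)\quad(z\to\infty).\tag{4}$$

## 5 Change Point Detection with Budgeted Intervention

We give two methods. Odds-AI works for every menu. Ladder-AI is for free-value menus with superlinear $h$, where it has a sharper guarantee.

### 5.1 Odds-AI

Choose integers $q>\max(p,16)$ and $w>Mq$, and a cap $\bar r\in[1,\infty]$ on the cost of one step. Put $\eta=q^{-1/4}$ and $R_0=1$. Divide time into blocks of $w$ steps, and do the following in each block.

1. **Estimate.** Apply each pilot $q$ times, leaving $R_t$ unchanged. Let $\hat m_S$ and $\hat V_S$ be the sample mean and covariance of $Y$ at $u_{S,0}$. Let column $i$ of $\bar G_S$ be the sample mean at $u_{S,i}$ minus $\hat m_S$. Put $\hat G_S=\bar G_S$ if $|\bar G_S|>\eta$, and $\hat G_S=0$ otherwise. Let $\hat f_a$ be the density of $N(\hat m(a),\hat V_S)$, where $\hat m(a)=\hat m_S+\hat G_Sx(a)$.

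2. **Screen.** If $|\hat m_S|$, $|\bar G_S|$ and $|\hat V_S-\mathbf I|$ are at most $\eta$ for all $S$, the block is *quiet*. Observe passively for the rest of it, leaving $R_t$ unchanged.

3. **Intervene.** Otherwise the remaining steps are *active*. At each of them, put $r_t=\min(R_{t-1},\bar r)$ and choose
$$a_t\in\arg\max_{a\in\mathcal A(r_t)}D(\hat f_a\|\phi),$$
breaking ties by a fixed measurable rule. Observe $Y^t$ and update
$$\Lambda_t=\log\frac{\hat f_{a_t}(Y^t)}{\phi(Y^t)},\qquad R_t=1+(1-\eta)R_{t-1}\big(\eta+(1-\eta)e^{\Lambda_t}\big).\tag{5}$$

The alarm is raised at $T=\inf\{t:R_t\ge\gamma\}$.

The statistic $R_t$ is both the evidence and the spending limit. The first factor $1-\eta$ in (5) controls the pre-change spending. The term $\eta$ in the bracket prevents one wrong estimate from erasing the evidence. Thresholding $\bar G_S$ prevents estimation noise from being extrapolated to huge intervention values.

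### 5.2 Ladder-AI

Consider a free-value menu whose function $h$ is superlinear. Define

$$y_0=2^{1/(\kappa-1)^2}\zeta_0,\qquad u_n=\sqrt{h(y_n)},\qquad y_{n+1}=2^{-n}u_n^2 .$$

Put $H=\max\{1,h^*(\log\gamma)\}$ and $d=\lceil(e^{y_0}+1)/\beta\rceil$. The method makes *attempts* on the nodes $1,\ldots,p$ in cyclic order. An attempt on node $i$ runs as follows.

1. Observe passively for $d$ steps.
2. For $n=0,\ldots,H-1$, set $X_i=u_n$ for one step. Rung $n$ is *passed* if $|Y|^2>8y_{n+1}+2p$. The attempt ends at the first rung that is not passed.
3. If all $H$ rungs are passed, raise the alarm.

## 6 Theoretical Analysis

### 6.1 General Lower Bound

The budget restricts only an average under the pre-change law. A method may therefore use arbitrarily informative interventions, and the usual information bound gives nothing. The following bound limits how fast the information can grow.

**Theorem 1.** For every $\varepsilon\in(0,1)$ there is $C$ such that, for all $\gamma>1$,

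$$\mathcal J^*_\theta(\gamma,\beta)\ge N_{(1+\varepsilon)F}(\log\gamma)-C .$$

*Proof.* See Appendix C.

### 6.2 First-Order Optimality of Odds-AI

We first control false alarms and cost.

**Lemma 1.** Odds-AI satisfies $\mathbb E_\infty T\ge\gamma$ and $\mathcal K\le(Mq/w+C\eta)(1+w/\gamma)$.

Call a block that starts at or after $\tau$ *accurate* if $|\hat m_S-m_S|$, $|\bar G_S-G_S|$ and $|\hat V_S-V_S|$ are at most $\eta$ for all $S$. Put $W_t=\log R_t$ and $\bar F(z)=F(z\wedge\log\bar r)$. In an accurate block, each active step gains almost all the affordable information.

**Lemma 2.** Fix $\varepsilon\in(0,1)$. There are $\lambda>0$ and $q_0$, independent of $w$, $\bar r$ and $\gamma$, such that the following holds for $q\ge q_0$. An accurate block is not quiet, and each of its active steps satisfies

$$\mathbb E_\tau^\theta\big[e^{-\lambda(W_t-W_{t-1})}\mid\mathcal F_{t-1}\big]\le e^{-\lambda(1-\varepsilon)\bar F(W_{t-1})}.$$

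**Lemma 3.** Fix $\varepsilon\in(0,1)$. For $q\ge q_0$, whenever the denominator is positive,

$$\mathcal J_\theta(\text{Odds-AI})\le\frac{N_{(1-\varepsilon)\bar F}(\log\gamma)+w+C}{1-Mq/w-C\eta}.$$

These lemmas give the main theorem.

**Theorem 2.** Run Odds-AI with $\bar r=\infty$. Let $\gamma,q,w\to\infty$ with $q=o(w)$ and $w=o(N_F(\log\gamma))$. Then $\mathbb E_\infty T\ge\gamma$ and $\mathcal K\to0$. If $F$ is regular, then for every fixed $\beta>0$,

$$\boxed{\ \mathcal J_\theta(\text{Odds-AI})\ \sim\ \mathcal J^*_\theta(\gamma,\beta)\ \sim\ N_F(\log\gamma).\ }$$

Without regularity, $\mathcal J_\theta(\text{Odds-AI})\le(2+o(1))\mathcal J^*_\theta(\gamma,\beta)$. The parameters $q,w$ can be chosen from the menu and $\gamma$ alone so that these conclusions hold for every detectable $\theta$.

*Proof.* Lemmas 1–3 and Theorem 2 are proved in Appendix D.

### 6.3 Optimality of Ladder-AI up to a Constant

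**Theorem 3.** Consider a free-value menu with superlinear $h$, and fix $\beta>0$. Ladder-AI belongs to $\mathcal C_{\gamma,\beta}$. For every $\theta$ with $\tilde A\ne A$ and every $\gamma>1$,

$$h^*(\log\gamma)-C\ \le\ \mathcal J^*_\theta(\gamma,\beta)\ \le\ \mathcal J_\theta(\text{Ladder-AI})\ \le\ h^*(\log\gamma)+C .$$

*Proof.* See Appendix E.

In this regime, the size and location of the change, the budget and the availability of simultaneous interventions affect only the additive constant.

### 6.4 Discussion of Theorems 2 and 3

Take the menu of Xu and Zhang, with one value $c_i$ per node, and let every nonempty intervention cost $1$. The budget $\beta=1$ is then no constraint, and $F\equiv\max_aI(a)$. Theorem 2 gives the optimal delay $\log\gamma/\max_aI(a)$, which is (1) in their setting. Even on this menu it says more. It covers every detectable change, needs no bounds on the size of the change, and intervenes in a vanishing fraction of the pre-change steps.

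With free values, the order of the delay changes.

**Corollary 1.** Consider a free-value menu, a budget $\beta>0$ and a change with $\tilde A\ne A$. As $\gamma\to\infty$, the optimal delay is as follows.

| Cost of the value $u$ | $\mathcal J^*_\theta(\gamma,\beta)$ |
|---|---|
| $\exp(\lvert u\rvert^\alpha-1)$, $\alpha>2$ | $(1+o(1))\dfrac{(\log\gamma)^{1-2/\alpha}}{\rho\,(1-2/\alpha)}$ |
| $\exp(\lvert u\rvert^2-1)$ | $(1+o(1))\dfrac{\log\log\gamma}{\log(1+\rho)}$ |
| $\exp(\lvert u\rvert^\alpha-1)$, $0<\alpha<2$ | $\dfrac{\log\log\log\gamma}{\log(2/\alpha)}+O(1)$ |
| $\lvert u\rvert^\alpha$, $\alpha>0$ | $\log^*\gamma+O(1)$ |

One might suspect that the gain is paid for after the change. For quadratic cost this is not so. Define the worst-case post-change cost

$$\mathcal E_\theta=\sup_\tau\operatorname{ess\,sup}\mathbb E_\tau^\theta\Big[\sum_{t=\tau}^Tg(a_t)\Bigm|\mathcal F_{\tau-1}\Big].$$

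**Theorem 4.** Consider a free-value menu with cost $|u|^2$ and a change with $\tilde A\ne A$. Put $n=\log^*\gamma$ and let $\gamma\to\infty$.

(a) Odds-AI with $q=\lceil n^{1/2}\rceil$, $w=\lceil n^{2/3}\rceil$ and $\bar r=n^{-5/6}\log\gamma$ satisfies

$$\mathbb E_\infty T\ge\gamma,\qquad\mathcal K\to0,\qquad\mathcal J_\theta\sim\log^*\gamma,\qquad\mathcal E_\theta\sim\frac{\log\gamma}{\rho}.$$

(b) Any family of methods with $\mathbb E_\infty T\ge\gamma$ and $\mathcal J_\theta=o(\log\gamma)$ has $\mathcal E_\theta\ge(1-o(1))\log\gamma/\rho$.

(c) Suppose $\Sigma$ is diagonal and only the edge $j\to k$ changes. Fix values $c_i$ for which $X_j=c_j$ is the unique most informative choice among the interventions $X_i=c_i$ and passive observation. Any family of methods that uses only these choices, has $\mathbb E_\infty T\ge\gamma$ and attains (1) satisfies

$$\mathcal E_\theta\ge(1-o(1))\frac{2\sigma_k^2\log\gamma}{\Delta^2}\ge(1-o(1))\frac{\log\gamma}{\rho}.$$

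*Proof.* Corollary 1 and Theorem 4 are proved in Appendix F.

The uniqueness in (c) is the property that the values of Xu and Zhang are designed to have. So (a) replaces the delay $\log\gamma/I$ by $\log^*\gamma$, with a vanishing pre-change cost rate and asymptotically no larger post-change cost. Its intervention values are only $o(\sqrt{\log\gamma})$.

## 7 Conclusion

The logarithmic delay of causal change detection is a consequence of bounded intervention values. Under an average budget, the optimal delay is the climbing time of the information profile, and it ranges from $\log\gamma/I$ down to $\log^*\gamma$ for common costs.

The results have limits. The sublogarithmic rates need the linear model to remain valid for growing intervention values. The additive constants are not optimized, and they will dominate $\log^*\gamma$ at practical values of $\gamma$. For irregular profiles we determine the delay only up to a factor of two. Budgets that shrink with $\gamma$ at a prescribed rate, and time-lagged edges, are not treated.

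## Appendix A. Proof of Proposition 1

Under $a=(S,u)$,

$$\Sigma_{KK}^{1/2}Y=(\mathbf I-A_{KK})X_K-A_{KS}u-\mu_K .$$

By acyclicity, $\mathbf I-A_{KK}$ and $\mathbf I-\tilde A_{KK}$ are invertible. So $Y$ determines $X$. Before the change the right side equals $U_K-\mu_K$, and $Y\sim N(0,\mathbf I)$.

After the change, $X_K=(\mathbf I-\tilde A_{KK})^{-1}(\tilde A_{KS}u+U_K)$ with $U\sim N(\tilde\mu,\tilde\Sigma)$. Thus $Y$ is normal, its mean is affine in $u$, and its covariance is positive definite and free of $u$. This gives (2).

Now take $S=\{i\}$ in a free-value menu. Let $e_i$ be the $i$th unit vector and $\tilde B=(\mathbf I-\tilde A)^{-1}$. The derivative of $\mathbb EX$ in $u$ is the unique $v$ with $v_i=1$ and $((\mathbf I-\tilde A)v)_K=0$. Since $\tilde B$ has unit diagonal, $v=\tilde Be_i$. Therefore

$$G_{\{i\}}=\Sigma_{KK}^{-1/2}\big((\mathbf I-A)\tilde Be_i\big)_K=\Sigma_{KK}^{-1/2}\big((\tilde A-A)\tilde Be_i\big)_K .$$

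By the same uniqueness for $A$, this vanishes only if $\tilde Be_i=Be_i$. If it vanishes for all $i$, then $\tilde A=A$.

Suppose only the edge $j\to k$ changes. This edge is present in at least one of the two graphs, so neither contains a path from $k$ to $j$. Hence $B_{j,k}=0$, and row $j$ of $\tilde B$ equals row $j$ of $B$. The formula for $|G_{\{i\}}|$ follows. ∎

## Appendix B. Proof of Proposition 2

Let $\Psi(z)=z+cF(z)$, $z_n=\Psi^n(0)$ and $N=N_{cF}(b)$.

**(a)** By monotonicity and $x\ge1+\log x$,

$$1\ge\int_{z_n}^{z_{n+1}}\frac{dz}{cF(z)}\ge\frac{F(z_n)}{F(z_{n+1})}\ge1-\log\frac{F(z_{n+1})}{F(z_n)} .$$

Summing, and using $z_{N-1}<b\le z_N$, we get

$$N-1-\log\frac{F(b)}{f_0}\le\int_0^b\frac{dz}{cF(z)}\le N .$$

Since $F(z)=o(z)$, the logarithm is $O(\log b)$, while the integral divided by $\log b$ tends to infinity.

**(b)** Here $z_{n+1}/z_n\to1+cs$, so $\log z_n\sim n\log(1+cs)$.

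**(c)** For large $z$, both $F$ and $cF$ lie between $c_1h$ and $c_2h$, for some $0<c_1<c_2$. Put $\Psi_i(z)=z+c_ih(z)$ and $\vartheta=c_1/c_2$. For large $z$ and all $L\ge1$,

$$\Psi_1(Lz)\ge L\Psi_1(z)\ge L\vartheta\,\Psi_2(z).$$

Fix an integer $k\ge1$. For large $z$ we have $\Psi_1(z)\ge\vartheta^{-k}z$. Applying the last display $k$ times gives $\Psi_1^{k+1}(z)\ge\Psi_2^k(z)$. So $\Psi_1$ needs at most $1+1/k$ times as many iterations as $\Psi_2$, plus a constant. Let $b\to\infty$ and then $k\to\infty$.

**(d)** For some $L\ge1$ and all large $z$, we have $h(z)/L\le\Psi(z)\le Lh(z)$. Put $\vartheta=L^{1/(\kappa-1)}$. Superlinearity gives $h(\vartheta z)\ge\vartheta Lh(z)$, so

$$\vartheta\Psi(z)\le h(\vartheta z),\qquad\vartheta h(z)\le\Psi(\vartheta z).$$

By induction, $\vartheta\Psi^n(z)\le h^n(\vartheta z)$ and $\vartheta h^n(z)\le\Psi^n(\vartheta z)$ for a fixed large $z$. Each of the sequences $(z_n)$ and $(\zeta_n)$ therefore dominates the other after a bounded shift of the index.

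Regularity follows in each case from the stated asymptotics. Finally, $\Psi^2(z)\ge z+2cF(z)$, which gives $N_{cF}\le2N_{2cF}$. ∎

## Appendix C. Proof of Theorem 1

The following estimate is uniform in the means. It is used for both the lower and the upper bound.

**Lemma 4.** Fix a positive definite $V$. There are $\lambda_0,C>0$ and a neighbourhood of $V$ with the following property. Let $\hat f$ be the density of $N(\hat m,\hat V)$, with $\hat V$ in that neighbourhood. Let $Y\sim N(m,V)$ and $\Lambda=\log(\hat f(Y)/\phi(Y))$. Then for all $m,\hat m$ and $|\lambda|\le\lambda_0$,

$$\log\mathbb Ee^{\lambda\Lambda}\le\lambda\,\mathbb E\Lambda+C\lambda^2(1+|m|^2+|\hat m|^2).$$

*Proof.* Write $Y=m+V^{1/2}Z$ with $Z$ standard normal. Then $\Lambda$ is quadratic in $Z$. Its linear coefficient is $V^{1/2}(m-\hat V^{-1}(m-\hat m))$, and its quadratic form is $\frac12V^{1/2}(\mathbf I-\hat V^{-1})V^{1/2}$. After a rotation,

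$$\Lambda=\text{const}+\sum_i(s_iZ_i+b_iZ_i^2),\qquad|s|\le C(|m|+|\hat m|),\quad|b_i|\le C .$$

For $|\lambda b_i|\le1/4$,

$$\log\mathbb Ee^{\lambda(s_iZ_i+b_iZ_i^2)}=-\tfrac12\log(1-2\lambda b_i)+\frac{\lambda^2s_i^2}{2(1-2\lambda b_i)}\le\lambda b_i+\lambda^2(2b_i^2+s_i^2).$$

Summing over $i$ proves the lemma. ∎

**Step 1: averaging over the change point.** Let $(\pi,T)\in\mathcal C_{\gamma,\beta}$. Truncating $T$ at a large constant does not increase $\mathcal J_\theta$ or $\mathcal E_\theta$. So we may assume that $T$ is bounded, $\mathbb E_\infty T\ge\gamma/2$, and $\mathbb E_\infty\sum_{t\le T}g(a_t)\le(\beta+1)\mathbb E_\infty T$.

Define measures on pairs consisting of a change point and a sample path by

$$Q(\{\tau\}\times E)=\frac{\mathbb P^\theta_\tau(E\cap\{T\ge\tau\})}{\mathbb E_\infty T},\qquad
Q_0(\{\tau\}\times E)=\frac{\mathbb P_\infty(E\cap\{T\ge\tau\})}{\mathbb E_\infty T}.$$

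Both are probability measures, because $\{T\ge\tau\}\in\mathcal F_{\tau-1}$.

Put $D=T-\tau+1$, $I_n=I(a_{\tau+n-1})$ and $g_n=g(a_{\tau+n-1})$. Let $L_n$ be the log-likelihood ratio of the observations at times $\tau,\ldots,\tau+n-1$, with $L_0=0$. On events determined by $\tau$ and $\mathcal F_{\tau+n-1}$, we have $dQ=e^{L_n}dQ_0$. The definitions give

$$\mathbb E_QD\le\mathcal J_\theta,\qquad\mathbb E_Q\sum_{n\le D}g_n\le\mathcal E_\theta,\tag{6}$$

$$Q_0(D=n)=\frac{\mathbb P_\infty(T\ge n)}{\mathbb E_\infty T}\le\frac2\gamma,\qquad
\mathbb E_{Q_0}[g_{n+1};D>n]=\frac{\mathbb E_\infty\sum_{t=n+1}^Tg(a_t)}{\mathbb E_\infty T}\le\beta+1 .\tag{7}$$

**Step 2: three unlikely events.** Let $\delta=\varepsilon/3$, $y\ge0$ and $v_n=y+\delta f_0n$. Consider

$$\begin{aligned}
E_1&=\{g_{n+1}>e^{L_n+v_n}\text{ for some }0\le n<D\},\\
E_2&=\{L_D+v_D<\log\gamma\},\\
E_3&=\Big\{L_n>y+\sum_{i\le n}\big(I_i+\delta(I_i+f_0)\big)\text{ for some }n\le D\Big\}.
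\end{aligned}$$

They say that the method spends too much for its evidence, stops with too little evidence, or gains evidence too fast. Changing measure separately for each $n$ and using (7),

$$Q(E_1)\le\sum_{n\ge0}e^{-v_n}\,\mathbb E_{Q_0}[g_{n+1};D>n]\le Ce^{-y},\qquad
Q(E_2)\le\sum_{n\ge1}\gamma e^{-v_n}Q_0(D=n)\le Ce^{-y}.$$

Apply Lemma 4 with $\hat f=f_a$. There are finitely many $V_S$, and $|m(a)|^2\le2I(a)$. So some $\lambda\in(0,1]$ satisfies

$$\log\mathbb E_{f_a}(f_a/\phi)^\lambda\le\lambda\big(I(a)+\delta(I(a)+f_0)\big)\qquad\text{for all }a\in\mathcal A .$$

Ville's inequality for nonnegative supermartingales now gives $Q(E_3)\le e^{-\lambda y}$.

**Step 3: comparison with the scalar map.** Put

$$z_n=2y+\sum_{i\le n}\big(I_i+\delta(I_i+2f_0)\big).$$

Off $E_3$, we have $L_n+v_n\le z_n$ for $n\le D$. Off $E_2\cup E_3$, it follows that $z_D\ge\log\gamma$. Off $E_1\cup E_3$, we have $g_{n+1}\le e^{z_n}$ for $n<D$. Then $I_{n+1}\le F(z_n)$, and

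$$z_{n+1}\le z_n+(1+\varepsilon)F(z_n).$$

Write $N=N_{(1+\varepsilon)F}(\log\gamma)$. Off all three events, monotonicity and (3) give

$$D\ge N_{(1+\varepsilon)F}(2y,\log\gamma)\ge N-\lceil2y/f_0\rceil .$$

Taking $y=kf_0/2$ shows that $Q(D<N-k)\le Ce^{-\lambda kf_0/2}$ for $k=0,1,\ldots$. Summing over $k$ gives $\mathbb E_Q(N-D)^+\le C$. Theorem 1 follows from (6). ∎

We record one more consequence. The bounds on $E_2$ and $E_3$ do not use the budget. Integrating over $y$ the bound $Q(z_D<\log\gamma)\le Ce^{-\lambda y}$ shows that every method with $\mathbb E_\infty T\ge\gamma$ satisfies

$$(1+\varepsilon)\,\mathbb E_Q\sum_{n\le D}I_n+\varepsilon f_0\,\mathbb E_QD\ge\log\gamma-C .\tag{8}$$

## Appendix D. Proofs of Lemmas 1–3 and Theorem 2

Suppose that a block lies entirely before the change or entirely after it. Given the past at its start, each of $\hat m_S,\bar G_S,\hat V_S$ has mean squared error $O(1/q)$ about its true value. By Chebyshev's inequality,

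$$\mathbb P(\text{some error exceeds }\eta\mid\text{past})\le\frac{C}{q\eta^2}=C\eta^2 .\tag{9}$$

### D.1 Proof of Lemma 1

Work under $\mathbb P_\infty$. At an active step, $\mathbb E_\infty[e^{\Lambda_t}\mid\mathcal F_{t-1}]=1$, so $\mathbb E_\infty[R_t\mid\mathcal F_{t-1}]=1+(1-\eta)R_{t-1}$. Let $T_n=T\wedge n$, and let $\nu$ count the active steps up to $T_n$. Optional stopping gives

$$\mathbb E_\infty R_{T_n}+\eta\,\mathbb E_\infty\sum_{\text{active }t\le T_n}R_{t-1}=1+\mathbb E_\infty\nu .\tag{10}$$

The first step is a pilot step, so $1+\nu\le T_n$. Thus $\gamma\,\mathbb P_\infty(T\le n)\le\mathbb E_\infty T_n$. If $T$ is almost surely finite, letting $n\to\infty$ gives $\mathbb E_\infty T\ge\gamma$. Otherwise $\mathbb E_\infty T=\infty$.

An active step costs at most $R_{t-1}$, and $R_{T_n}\ge1$. By (10), the expected cost of the active steps is at most $\mathbb E_\infty\nu/\eta$.

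At most $T_n/w+1$ blocks are begun, and whether a block is begun is known at its start. By (9), each fails to be quiet with conditional probability at most $C\eta^2$. Hence $\mathbb E_\infty\nu\le C\eta^2(\mathbb E_\infty T_n+w)$. Adding the pilots, we obtain

$$\mathbb E_\infty\sum_{t\le T_n}g(a_t)\le(Mq/w+C\eta)(\mathbb E_\infty T_n+w).$$

Divide by $\mathbb E_\infty T_n$ and let $n\to\infty$. ∎

### D.2 Proof of Lemma 2

By Assumption 2, some $(m_S,G_S,V_S)$ differs from $(0,0,\mathbf I)$. So for small $\eta$ an accurate block is not quiet. For small $\eta$, such a block also has $\hat G_S=0$ when $G_S=0$, and $\hat G_S=\bar G_S$ when $G_S\ne0$.

Write $F_t=\bar F(W_{t-1})=F(\log r_t)\ge f_0$, and let $a=(S,u)\in\mathcal A(r_t)$. By (2), $|m(a)|^2\le2F_t$. If $G_S\ne0$, some coordinate of $m(a)$ is a nonconstant affine function of $u$ on $\mathcal U_S$. Assumption 1 then gives $|x(a)|^2\le CF_t$. If $G_S=0$, the slope is estimated exactly. In both cases,

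$$|\hat m(a)-m(a)|\le C\eta\sqrt{F_t}.$$

Combine this with $|\hat V_S-V_S|\le\eta$ and the formula for the KL divergence between normal laws. Uniformly over $a\in\mathcal A(r_t)$,

$$\big|D(\hat f_a\|\phi)-I(a)\big|\le C\eta F_t,\qquad D(f_a\|\hat f_a)\le C\eta F_t .$$

Since $a_t$ maximizes $D(\hat f_a\|\phi)$, we have $I(a_t)\ge(1-C\eta)F_t$. Therefore

$$\mathbb E^\theta_\tau[\Lambda_t\mid\mathcal F_{t-1}]=I(a_t)-D(f_{a_t}\|\hat f_{a_t})\ge(1-C\eta)F_t .$$

By (5), $W_t-W_{t-1}\ge\Lambda_t+2\log(1-\eta)\ge\Lambda_t-C\eta F_t$. Lemma 4, applied at $-\lambda$, gives

$$\log\mathbb E^\theta_\tau\big[e^{-\lambda(W_t-W_{t-1})}\mid\mathcal F_{t-1}\big]\le-\lambda(1-C\eta-C\lambda)F_t .$$

Choose $\lambda$ and $q_0$ so that $C\eta+C\lambda\le\varepsilon$. ∎

### D.3 Proof of Lemma 3

Let $t_0$ be the least multiple of $w$ with $t_0\ge\tau-1$. Then $(T-\tau+1)^+\le w+(T-t_0)^+$. We condition on $\mathcal F_{t_0}$, on the event $T>t_0$, and write $\mathbb E$ for this conditional expectation. The only fact about the past that we use is $W_{t_0}\ge0$.

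Call a non-pilot step after $t_0$ *good* if its block is accurate, and *bad* otherwise. The type of step $t$ is $\mathcal F_{t-1}$-measurable. A pilot step leaves $W$ unchanged. By (5), a bad step lowers $W$ by at most $\ell=\log(2/\eta)$.

Define

$$Z=\sup_{t_0\le t\le T}\ \sum_{\text{good }i\le t}\big((1-\varepsilon)\bar F(W_{i-1})-(W_i-W_{i-1})\big)\ \ge0 .$$

Lemma 2 and Ville's inequality give $\mathbb P(Z>y)\le e^{-\lambda y}$, so $\mathbb EZ\le1/\lambda$. For $t_0\le t\le T$,

$$W_t\ \ge\ s_t:=-Z+(1-\varepsilon)\sum_{\text{good }i\le t}\bar F(W_{i-1})-\ell\cdot\#\{\text{bad }i\le t\}.\tag{11}$$

We now argue path by path. Put $n_t=N_{(1-\varepsilon)\bar F}(s_t,\log\gamma)$ and $N=N_{(1-\varepsilon)\bar F}(\log\gamma)$. By (3), $n_{t_0}\le N+C(1+Z)$. Consider a step $t\le T$. Since $s_{t-1}\le W_{t-1}<\log\gamma$, we have $n_{t-1}\ge1$.

- At a good step, (11) gives $s_t\ge s_{t-1}+(1-\varepsilon)\bar F(s_{t-1})$, so $n_t\le n_{t-1}-1$.
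- At a bad step, (3) gives $n_t\le n_{t-1}+C\ell$.
- At a pilot step, $n_t=n_{t-1}$.

Fix an integer $k\ge1$ and let $D_k=(T-t_0)\wedge k$. Let $\nu_{\rm pilot}$ and $\nu_{\rm bad}$ count the pilot and bad steps among these $D_k$ steps. Since $n_t\ge0$, there are at most $N+C(1+Z)+C\ell\nu_{\rm bad}$ good ones. Hence

$$D_k\le N+C(1+Z)+\nu_{\rm pilot}+C\ell\,\nu_{\rm bad}.$$

Counting blocks as in D.1 and using (9),

$$\mathbb E\nu_{\rm pilot}\le\frac{Mq}{w}(\mathbb ED_k+w),\qquad\mathbb E\nu_{\rm bad}\le C\eta^2(\mathbb ED_k+w).\tag{12}$$

As $\eta\ell\le1$, we conclude that

$$(1-Mq/w-C\eta)(\mathbb ED_k+w)\le N+w+C .$$

Let $k\to\infty$. The bound does not depend on $\tau$ or on the history, which proves the lemma. ∎

### D.4 Proof of Theorem 2

We have $N_F(\log\gamma)=O(\log\gamma)$, so $w=o(\gamma)$. Lemma 1 gives the ARL bound and $\mathcal K\to0$. Hence Odds-AI belongs to $\mathcal C_{\gamma,\beta}$ for large $\gamma$. By Theorem 1 and Lemma 3, for each fixed $\varepsilon$,

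$$N_{(1+\varepsilon)F}(\log\gamma)-C\le\mathcal J_\theta^*(\gamma,\beta)\le\mathcal J_\theta(\text{Odds-AI})\le(1+o(1))N_{(1-\varepsilon)F}(\log\gamma).$$

If $F$ is regular, let $\gamma\to\infty$ and then $\varepsilon\downarrow0$. In general, take $\varepsilon=1/3$ and use $N_{2F/3}\le2N_{4F/3}$.

For the tuning, define

$$F^\circ(z)=(1+z)\Big(1+\max_{(S,u)\in\mathcal A(e^z)}|u|^2\Big)\quad(z\ge0),\qquad n^\circ=N_{F^\circ}(\log\gamma).$$

These depend only on the menu and $\gamma$, and $n^\circ\to\infty$. By (2), each $\theta$ has $F(z)\le F^\circ(z)$ for large $z$. Thus $N_F(\log\gamma)\ge n^\circ-C$. The choice $q=\lceil(n^\circ)^{1/2}\rceil$, $w=\lceil(n^\circ)^{2/3}\rceil$ therefore works for every $\theta$. ∎

## Appendix E. Proof of Theorem 3

The lower bound follows from Theorem 1, (4) and Proposition 2(d).

**The rungs grow fast enough.** Let $\xi_n=n/(\kappa-1)+1/(\kappa-1)^2$, so that $\kappa\xi_n-n=\xi_{n+1}$. We claim that $y_n\ge2^{\xi_n}\zeta_n$. This holds for $n=0$. If it holds for $n$, superlinearity gives

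$$y_{n+1}=2^{-n}h(y_n)\ge2^{\kappa\xi_n-n}h(\zeta_n)=2^{\xi_{n+1}}\zeta_{n+1}.$$

In particular, $y_n\ge2^n$, $u_n^2\ge2^n$ and $y_H\ge\log\gamma$.

**False alarms and cost.** Before the change, $|Y|^2$ is chi-squared with $p-1$ degrees of freedom, so $\mathbb E_\infty e^{|Y|^2/4}\le e^{p/2}$. Rung $n$ is therefore passed with probability at most $e^{-2y_{n+1}}$.

Attempts succeed independently, with a common positive probability at most $e^{-2y_H}\le1/\gamma$. Their number $\nu$ thus satisfies $\gamma\le\mathbb E_\infty\nu<\infty$, and $\mathbb E_\infty T\ge d\,\mathbb E_\infty\nu\ge\gamma$.

Rung $n$ costs at most $e^{y_n}$. For $n\ge1$ it is reached with probability at most $e^{-2y_n}$. So one attempt has expected cost at most

$$e^{y_0}+\sum_{n\ge1}e^{-y_n}\le e^{y_0}+1\le\beta d .$$

Wald's identity gives $\mathcal K\le\beta$.

**Delay.** Let $p_{i,n}\in(0,1)$ be the post-change probability of passing rung $n$ at node $i$. It does not depend on $\gamma$. Call $i$ *responsive* if $G_{\{i\}}\ne0$. Appendix A shows that a responsive node exists.

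At a responsive node, $|\mathbb EY|\sim|G_{\{i\}}|u_n$ and the covariance of $Y$ does not depend on $n$. The threshold for $|Y|$ is $(8\cdot2^{-n}u_n^2+2p)^{1/2}=o(u_n)$. Chebyshev's inequality gives $1-p_{i,n}\le C/u_n^2\le C2^{-n}$. At any other node, the law of $Y$ does not depend on $n$, and Markov's inequality gives $p_{i,n}\le C/y_{n+1}\le C2^{-n}$.

Consider the part of an attempt that lies at or after $\tau$, starting from any state. Its *waste* is its length if the attempt fails, and zero otherwise. Given the past, the expected waste is at most

$$d+\sum_n(n+1)(1-p_{i,n})\quad\text{if $i$ is responsive},\qquad d+1+\sum_np_{i,n}\quad\text{otherwise}.$$

Both bounds are at most $C$.

A fresh attempt on a fixed responsive node succeeds with probability at least $p_*=\prod_{n\ge0}p_{i,n}>0$. The nodes are visited cyclically. So the expected number of attempts from time $\tau$ on, including the one in progress, is at most $1+p/p_*$. The successful attempt takes at most $d+H$ steps. Uniformly in $\tau$ and the history, the expected delay is at most $H+d+C(1+p/p_*)\le h^*(\log\gamma)+C$. ∎

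## Appendix F. Proofs of Corollary 1 and Theorem 4

### F.1 Proof of Corollary 1

For the cost $\exp(|u|^\alpha-1)$ we have $h(z)=(1+z)^{2/\alpha}$, so $F(z)\sim\rho z^{2/\alpha}$ by (4). The first two rows follow from Theorem 2 and Proposition 2(a) and (b).

If $\alpha<2$, both $h$ and $z^{2/\alpha}$ are superlinear. Applying Proposition 2(d) to each shows that their iteration counts differ by $O(1)$. The count for $z^{2/\alpha}$ is $\log\log b/\log(2/\alpha)+O(1)$. Theorem 3 gives the third row.

For the cost $|u|^\alpha$ we have $h(z)=e^{cz}$ with $c=2/\alpha$. The substitution $y=cz$ turns this map into $y\mapsto ce^y$. By Proposition 2(d), the iteration counts of $ce^y$ and $e^y$ differ by $O(1)$. Hence $h^*(\log\gamma)=\log^*\gamma+O(1)$, and Theorem 3 gives the last row. ∎

### F.2 Proof of Theorem 4

**(b)** By (2), $I(a)\le(1+\varepsilon)\rho\,g(a)+C$. With (6) and (8), this gives

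$$(1+\varepsilon)^2\rho\,\mathcal E_\theta+C\mathcal J_\theta\ge\log\gamma-C .$$

Let $\gamma\to\infty$ and then $\varepsilon\downarrow0$.

**(a)** Lemma 1 gives the ARL bound and $\mathcal K\to0$. Corollary 1 then gives $\mathcal J_\theta\ge n-C$.

Below $\log\bar r$ we have $\bar F=F$. From $\log\bar r$ on, (4) gives $\bar F\ge\rho\bar r$. Therefore, by Proposition 2(d) and F.1,

$$N_{(1-\varepsilon)\bar F}(\log\gamma)\le N_{(1-\varepsilon)F}(\log\bar r)+\Big\lceil\frac{\log\gamma}{(1-\varepsilon)\rho\bar r}\Big\rceil\le n+O(n^{5/6}).$$

Lemma 3 now gives $\mathcal J_\theta\sim n$.

For the post-change cost, use the notation of D.3 and let $k\to\infty$. By (12), $\mathbb E\nu_{\rm bad}=O(\eta^2n)=O(n^{3/4})$. A good step costs at most $r_t\le\bar F(W_{t-1})/\rho$, by (4). Apply (11) at time $T-1$, where $W_{T-1}<\log\gamma$. The good steps before $T$ have expected total cost at most

$$\frac{\log\gamma+\mathbb EZ+\ell\,\mathbb E\nu_{\rm bad}}{(1-\varepsilon)\rho}=(1+o(1))\frac{\log\gamma}{(1-\varepsilon)\rho}.$$

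The pilot steps have expected cost $O(n)$. The remaining steps are those from $\tau$ to $t_0$, the bad steps and the last step. Each costs at most $\bar r$, so their expected cost is at most

$$\bar r\,\big(w+O(n^{3/4})+1\big)=O(n^{-1/12}\log\gamma).$$

These bounds are uniform in $\tau$ and the history. Letting $\varepsilon\downarrow0$ gives $\mathcal E_\theta\le(1+o(1))\log\gamma/\rho$. Part (b) gives the matching lower bound.

**(c)** The intervention $X_j=c_j$ has information $I=\Delta^2c_j^2/(2\sigma_k^2)$. By (6), $\mathbb E_QD\le(1+o(1))\log\gamma/I$. Since $\varepsilon$ is arbitrary in (8), we get $\mathbb E_Q\sum_{i\le D}I_i\ge(1-o(1))\log\gamma$. Therefore

$$\mathbb E_Q\sum_{i\le D}(I-I_i)=o(\log\gamma).$$

Every other available choice has information smaller than $I$ by a fixed positive amount. So, in $Q$-expectation, the other choices are used $o(\log\gamma)$ times, and $X_j=c_j$ is used at least $(1-o(1))\log\gamma/I$ times. Each such use costs $c_j^2$, and (6) gives the first inequality. The second holds because $B_{j,j}=1$, so that $\rho\ge\Delta^2/(2\sigma_k^2)$ by Proposition 1. ∎
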